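# Causal Survival Effects Without Smoothness: Covariate Balancing and the Critical Dimensions Six and Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that counterfactual survival can be estimated at the root-$n$ rate with no smoothness assumption on the event hazard, censoring hazard, propensity or covariate drift, provided the time-varying covariates follow a nondegenerate diffusion of low dimension $d$. We determine the critical dimensions exactly. With history-dependent censoring and a constant diffusion matrix, uniform root-$n$ estimation is possible if and only if $d\le6$. When treatment is also confounded, it is possible if and only if $d\le4$. Below these dimensions, covariate-balancing estimators are efficient uniformly over the model, although neither hazard has a uniformly consistent estimator.

## 1 Introduction and Related Work

Patients often leave a study for reasons tied to their current health. Estimating their *counterfactual survival*, the chance of surviving had everyone been treated and followed, then requires adjustment for covariates that change over time. The classical adjustment uses inverse probabilities of treatment and censoring (Robins and Rotnitzky, 1992).

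Guarantees for its nonparametric versions require nuisance functions that can be learned quickly (Rytgaard et al., 2022; Westling et al., 2023; Ying, 2023). Pham et al. (2023), building on Hirshberg and Wager (2021), replace the inverse probabilities by balancing weights in discrete time. They need no estimate of the treatment or censoring mechanism. They do need a Donsker model for the error of a hazard estimator that converges faster than $n^{-1/4}$. Some such restriction seems unavoidable: with a static continuous covariate and unrestricted nuisance functions, even uniform consistency is impossible (Robins and Ritov, 1997).

We show that randomness in the covariate process can replace these restrictions, and we find exactly how far this goes. For $d$ diffusing covariates and merely bounded, measurable rates, the answer is as follows.

| Source of bias | Uniformly efficient | Uniformly root-$n$ | Root-$n$ impossible |
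|---|---|---|---|
| Dependent censoring (constant diffusion matrix) | $d\le5$ | $d\le6$ | $d\ge7$ |
| Dependent censoring and confounded treatment | $d\le3$ | $d\le4$ | $d\ge5$ |

The starting point is that balancing needs regularity only of the conditional survival probability, and diffusion supplies two derivatives of it. Balancing at the distance $n^{-1/d}$ between neighboring subjects therefore leaves an error of order $n^{-2/d}$. Under confounding, this exponent cannot be improved. Under censoring alone it can, because the leftover imbalance can itself be estimated at a much finer resolution.

Several ingredients have precedents. Passing a censored subject's weight to others is due to Efron (1967), and Malani (1995) used markers to select the recipients. Longitudinal balancing is studied by Kallus and Santacatterina (2021), Viviano and Bradic (2021), and Rutgers and Singh (2026). Our weights converge to marginal density ratios, whose efficiency in discrete-time Markov models was established by Kallus and Uehara (2020); Ke et al. (2026) use such ratios for survival outcomes. Diffusion models for risk factors go back to Woodbury and Manton (1977). Closest in spirit is Mou (2025, 2026), who shows that ellipticity stabilizes value-function approximation. To our knowledge, no earlier work gives root-$n$ inference under measurable censoring and event hazards of this kind, or identifies either threshold.

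Our correction uses undersmoothing on separate folds, as in Robins et al. (2008) and Newey and Robins (2018), within a recursion resembling multilevel Picard iteration (E et al., 2019). Adapting neighborhood sizes to avoid logarithmic losses is familiar from Krieg and Sonnleitner (2024). The lower bounds use random perturbations as in Robins et al. (2009) and moment matching as in Lepski et al. (1999).

Section 2 gives the model and its efficiency bound. Section 3 defines the estimators and states the theorems. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Continuous-Time and Counterfactual Survival Analysis

**Data structure.** Time runs over $[0,1]$, and covariates take values in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We study the arm $A=1$. Let $X$, $T$ and $C$ be the covariate path, event time and censoring time under that treatment. The baseline value $X_0$ has density $f$, and
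$$dX_t=b(t,X_t)\,dt+\Sigma(t,X_t)^{1/2}\,dW_t .$$
We observe $X_0$ and $A$. If $A=1$, we also observe the path up to $T\wedge C\wedge1$ and the reason follow-up ended. The sample consists of $n$ independent copies $O_i$ of these data. Put
$$R(t)=A\,\mathbf 1(T\wedge C>t),\qquad N(t)=\mathbf 1(T\le t),\qquad N^C(t)=\mathbf 1(C\le t).$$
The *risk set* at time $t$ is $\{i:R_i(t)=1\}$.

**Notation.** We write $\|\cdot\|_m$ for Lebesgue norms, $\|Y\|_{\mathbb P}=(\mathbb E|Y|^2)^{1/2}$, and $|v|_n^2=n^{-1}\sum_iv_i^2$. Fix $L\ge4$ and $\gamma\in(0,1)$. Constants $c,c',\dots$ and those hidden in $\lesssim$ depend only on $(d,L,\gamma)$. Throughout, $n$ exceeds such a constant.

### 2.2 Causal parameter of interest and identification

The parameter is $\psi=\mathbb P(T>1)$. We assume the following.

- **(A1)** $A$ is independent of $(X,T,C)$ given $X_0$.
- **(A2)** Given the path, $T$ and $C$ are independent, with hazards $\lambda(t,X_t)$ and $\alpha_t$. Here $\alpha_t$ is any predictable function of the covariate history.
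- **(A3)** $|b|,\lambda,\alpha\le L$, $\;L^{-1}\le f\le L$, and $\pi(x)=\mathbb P(A=1\mid X_0=x)\ge L^{-1}$.
- **(A4)** The eigenvalues of $\Sigma$ lie in $[L^{-1},L]$, and $|\Sigma(t,x)-\Sigma(s,y)|\le L(|t-s|^{1/2}+|x-y|)^\gamma$.

All coefficients are unknown. No continuity is required of $b,\lambda,\alpha,\pi$ or $f$. By (A1) and (A2), subjects at risk evolve with the same $b,\Sigma,\lambda$ as the counterfactual population, so $\psi$ is identified:
$$\psi=\mathbb E\,Q(0,X_0),\qquad Q(t,x)=\mathbb E\Big[e^{-\int_t^1\lambda(s,X_s)ds}\,\Big|\,X_t=x\Big].$$

Let $\mathcal M$ be the set of laws satisfying (A1)–(A4). Let $\mathcal M_c\subset\mathcal M$ be the *censoring-only model*, in which $\pi\equiv1$ and $\Sigma$ is constant. It describes, for example, one arm of a randomized trial. Let $\mathcal M_0\subset\mathcal M_c$ be the submodel with $b=0$.

### 2.3 The efficient influence function

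Define the densities of the observed and counterfactual risk sets by
$$\int p_tF=\mathbb E[R(t)F(X_t)],\qquad \int q_tF=\mathbb E[\mathbf 1(T>t)F(X_t)].$$
They satisfy $c_1\le p_t\le q_t\le c_2$ for positive constants $c_1,c_2$ (Appendix B). Put $\omega_t=q_t/p_t$ and
$$dM_t=R(t-)\big\{\nabla Q^\top\Sigma^{1/2}dW_t-Q\,(dN_t-\lambda\,dt)\big\},$$
$$\phi(O)=Q(0,X_0)-\psi+\int_0^1\omega_t(X_t)\,dM_t ,\tag{1}$$
where the coefficients are evaluated at $(t,X_t)$.

**Proposition 2.1.** Take a law in $\mathcal M$ or $\mathcal M_c$ at which the bounds on $f,b,\lambda$ in (A3) hold with a margin. In that model, no regular estimator has asymptotic variance below $\mathbb E\phi^2$ at this law.

### 2.4 Inverse Probability Weighting

The oracle augmented inverse probability weighted estimator has influence function (1) with $\omega_t(X_t)$ replaced by $\pi(X_0)^{-1}\exp\int_0^t\alpha_s\,ds$. The conditional mean of this weight given $X_t$ and $R(t)=1$ is $\omega_t(X_t)$. By Jensen's inequality, an estimator with influence function $\phi$ is at least as precise as that oracle.

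## 3 Approach

We maintain weights $w_i(t)$ on the risk set. Whenever they are rearranged, we preserve the weighted moments of local quadratic polynomials.

### 3.1 Estimating the weights

Choose a dyadic length $h\in[n^{-1/d},1]$ and an integer $J\ge1$. Identify $\mathbb T^d$ with $[0,1)^d$. For a dyadic cube $B$, let $e_B$ list a basis of the polynomials of degree at most two, orthonormal for the uniform distribution on $B$. We call such polynomials *quadratics*.

**Transfers.** Suppose subject $j$ must give up its weight at time $t$. The candidate recipients are the other subjects at risk. Let $n_B$ be the number of candidates in $B$, and let $\Gamma_B$ be the sum of $e_Be_B^\top$ over their positions. Call $B$ *good* if $n_B\ge1$ and $\Gamma_B\succeq\kappa n_B\,\mathrm{Id}$, where $\kappa=c_1/(4c_2)$.

Take the smallest good cube of side at least $h$ containing $X_j(t)$. Denote its side by $D_j(t)$, and for each candidate $i$ set
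$$a_{ji}=\mathbf 1(X_i(t)\in B)\,e_B(X_i(t))^\top\Gamma_B^{-1}e_B(X_j(t)).$$
These are the coefficients of least Euclidean norm satisfying $\sum_ia_{ji}F(X_i(t))=F(X_j(t))$ for every quadratic $F$ on $B$. If there is no such good cube, put $a_{ji}=0$ and $D_j=2$. A *transfer* adds $w_ja_{ji}$ to each candidate's weight and sets $w_j=0$.

**The algorithm.** Begin with $w_i(0-)=1$ for all subjects.

1. At time zero, transfer the weight of each untreated subject to the treated.
2. When a subject is censored, transfer its weight.
3. When a subject has the event, set its weight to zero.
4. At times $t_k=k/J$, $1\le k<J$, *refresh* the weights. In each cube of side $h$, replace the weights of those at risk by their least-squares fit on quadratics in the current covariates.

The estimator is
$$\hat\psi=\frac1n\sum_iw_i(1).$$
It fits no hazard, propensity or drift. The weights may be negative.

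### 3.2 Estimating the remaining imbalance

Steps 1, 2 and 4 define an observable signed measure $\zeta$ by
$$\zeta(F)=\sum_t\frac1n\sum_i\{w_i(t)-w_i(t-)\}F(t,X_i(t)),$$
where $t$ runs over the times of those steps. The systematic error of $\hat\psi$ is $\zeta(Q)$.

In $\mathcal M_c$, the quadratic variation of any path reveals $\Sigma$. Let $H_r$ denote both the periodized $\mathcal N(0,r\Sigma)$ density and convolution with it. Duhamel's formula gives
$$Q_t=1+\int_t^1H_{s-t}\,g_s\,ds,\qquad g=b\cdot\nabla Q-\lambda Q.\tag{2}$$
Put $\varepsilon=n^{-2/(d+2)}$ and
$$Z_s(y)=\int\mathbf 1(t\le s-\varepsilon^2)\,H_{s-t}(x-y)\,\zeta(dt,dx).$$
Up to a truncation error, $\zeta(Q)=\zeta(1)+\iint Zg$. We need only this one linear functional of $g$. Appendix A constructs a nearly unbiased estimator $\hat G(z)$ of $\iint zg$, and we use
$$\hat\psi-\zeta(1)-\hat G(Z).\tag{3}$$
We compute $\hat\psi$ and $\zeta$ on one half of the sample and $\hat G$ on the other, tuning each for the size of its half. Swapping the halves and averaging gives the corrected estimator $\tilde\psi$.

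### 3.3 Minimax Rates and Asymptotic Efficiency

Write $\mathcal R_n(\mathcal P)=\inf_{\bar\psi}\sup_{\mathcal P}\|\bar\psi-\psi\|_{\mathbb P}$, where the infimum is over all estimators.

**Theorem 3.1 (critical dimensions).**

(a) Under censoring alone,
$$n^{-1/2}+n^{-4/(d+2)}\ \lesssim\ \mathcal R_n(\mathcal M_c)\ \lesssim\ n^{-1/2}+n^{-3/d}.$$
Thus $\mathcal R_n(\mathcal M_c)\asymp n^{-1/2}$ if and only if $d\le6$. Moreover, $\mathcal R_n(\mathcal M_0)\asymp n^{-1/2}+n^{-4/(d+2)}$ for every $d$.

(b) Under censoring and confounding,
$$n^{-1/2}+n^{-2/d}e^{-c\sqrt{\log n}}\ \lesssim\ \mathcal R_n(\mathcal M)\ \lesssim\ n^{-1/2}+n^{-2/d}.$$
Thus $\mathcal R_n(\mathcal M)\asymp n^{-1/2}$ if and only if $d\le4$.

The upper bounds hold with $h\asymp n^{-1/d}$ and $J=1$, using $\tilde\psi$ in (a) when $d\ge4$ and $\hat\psi$ otherwise.

Both lower bounds use standard Brownian covariates. The drop from six to four is therefore caused by confounding, and not by the more general $\Sigma$ allowed in $\mathcal M$.

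Refreshing the weights yields the optimal variance.

**Theorem 3.2 (uniform efficiency).** Take $h\asymp n^{-2/(2d+1)}$ and $J=\lceil\log n\rceil$. For $d\le3$,
$$\sup_{\mathcal M}\ \sqrt n\,\Big\|\hat\psi-\psi-\frac1n\sum_{i=1}^n\phi(O_i)\Big\|_{\mathbb P}\longrightarrow0 .$$
For $d\in\{4,5\}$, the same holds for $\tilde\psi$ over $\mathcal M_c$.

The fourth moment of $\phi$ is uniformly bounded. Hence these estimators are asymptotically normal, uniformly over laws with $\mathbb E\phi^2$ bounded away from zero.

The proof of Theorem 3.1(a) also shows that neither $\lambda$ nor $\alpha$ can be estimated in $L_2$ with uniformly vanishing error, in any dimension. The usual conditions on the $L_2$ rates of the two hazard estimators therefore cannot hold uniformly here.

## 4 Conclusion

When covariates diffuse, bounded rates and overlap suffice for efficient survival estimation in low dimensions. Root-$n$ estimation remains possible up to dimension six under dependent censoring, and up to dimension four under confounding.

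The results require continuously observed paths, noise in every covariate, and an event hazard that depends on the current state. They complement the theory for static covariates and do not contain it. We have not settled efficiency at the two critical dimensions, or the exact rate in $\mathcal M_c$ for $d\ge7$. We have not studied numerical performance.

## References

- E, W., Hutzenthaler, M., Jentzen, A. and Kruse, T. (2019). On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *J. Sci. Comput.*
- Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.*
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*
- Kallus, N. and Santacatterina, M. (2021). Optimal balancing of time-dependent confounders for marginal structural models. arXiv:1806.01083.
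- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR.*
- Ke, Z. et al. (2026). From cumulative weights to marginal density ratios. arXiv:2608.20976.
- Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*
- Krylov, N. (1980). *Controlled Diffusion Processes.*
- Krylov, N. (1996). *Lectures on Elliptic and Parabolic Equations in Hölder Spaces.*
- Krylov, N. (2008). *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces.*
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- Malani, H. (1995). A modification of the redistribution to the right algorithm using disease markers. *Biometrika.*
- Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. arXiv:2006.07158.
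- Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.
- Mou, W. (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.
- Pham, K., Hirshberg, D., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections.*
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
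- Robins, J. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology.*
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Rutgers, W. and Singh, R. (2026). Generated outcomes as generated regressors. arXiv:2606.29009.
- Rytgaard, H., Gerds, T. and van der Laan, M. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Ann. Statist.*
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.*
- Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing. Preprint.
- Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2023). Inference for treatment-specific survival curves using machine learning. *JASA.*
- Woodbury, M. and Manton, K. (1977). A random-walk model of human mortality and aging. *Theor. Popul. Biol.*
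- Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

## A Description of the correction

Suppose we have $n$ subjects from a law in $\mathcal M_c$. Put
$$U=(Q,\nabla Q),\quad \eta=(-\lambda,b),\quad \mathbf H_r=(H_r,\nabla H_r),\quad dY_i=R_i(s-)(-dN_i,dX_i).$$
Then $g=\eta\cdot U$, and $dY_i-R_i\eta\,ds$ is a martingale increment. By (2),
$$U(t,x)=(1,0)+\int_t^1\!\!\int\mathbf H_{s-t}(x-y)\,g(s,y)\,dy\,ds.\tag{4}$$

For a fold $\mathcal I$ of subjects, the *kernel estimate at scale $\delta$* of $p_s(y)$ is $|\mathcal I|^{-1}\sum_{i\in\mathcal I}R_i(s)H_\delta(y-X_i(s))$. Use half the subjects to form this estimate at scale $\varepsilon$, clip it to $[c_1,c_2]$, and call the result $\hat p$.

Let $m_0$ be a large integer constant, chosen in the proof of Lemma C.6. Put $n_k=\lfloor n2^{-k-3}\rfloor$ and $h_k=(m_0/n_k)^{1/d}$. Let $k_*$ be the last $k$ with $n_k\ge m_0$. From the remaining subjects, allot two fresh folds of size $n_k$ to each $k=0,\dots,k_*$.

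Start from $U^{k_*+1}=0$ and proceed through $k=k_*,\dots,0$. Let $\tilde p_k$ be the kernel estimate at scale $h_k^2$ from the first fold of level $k$. Summing over the second fold, define
$$I_k=\frac2{\hat p}-\frac{\tilde p_k}{\hat p^2},\qquad \hat G_k(z)=\frac1{n_k}\sum_i\int_0^1(zI_kU^{k+1})(s,X_i(s))\cdot dY_i(s),$$
$$U^k(t,x)=(1,0)+\hat G_k\big[(s,y)\mapsto\mathbf 1(s\ge t+h_k^2)\,\mathbf H_{s-t}(x-y)\big].$$
The last line is read coordinatewise, and we take jointly measurable versions. Finally, $\hat G=\hat G_0$.

In $\mathcal M_0$ we retain only the first coordinates of $U,\eta,\mathbf H$ and $Y$.

## B Regularity and Proof of Supporting Results

Let $K_{t,u}F(x)=\mathbb E[e^{-\int_t^u\lambda}F(X_u)\mid X_t=x]$. Let $H_{t,u}$ be the transition operator of the diffusion with the same $\Sigma$ and no drift. We use three standard facts, with coefficients extended periodically.

**(F1)** The diffusion has a unique weak solution. Its transition density on $\mathbb R^d$ is bounded above and below by functions of the form $c(u-t)^{-d/2}e^{-c'|x-y|^2/(u-t)}$ (Menozzi et al., 2021, Theorem 1.2). Consequently, the density of $X_t$ on $\mathbb T^d$ is bounded above and below, $c_1\le p_t\le q_t\le c_2$, and $K_{t,u}$ has a kernel $K_{t,u}(x,y)\lesssim(u-t)^{-d/2}$.

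**(F2)** For smooth $F$, the equation
$$\partial_tV+\tfrac12\operatorname{tr}(\Sigma\nabla^2V)+b\cdot\nabla V-\lambda V=0,\qquad V_u=F,$$
has a solution in $W^{1,2}_m$ for every $m<\infty$, and hence with bounded gradient (Krylov, 2008, Chapter 5). Itô's formula applies to such functions along uniformly elliptic diffusions with bounded coefficients (Krylov, 1980, Section 2.10). In particular, $V_t=K_{t,u}F$.

**(F3)** The interior Schauder estimates (Krylov, 1996, Chapter 8) give
$$\|\nabla H_{t,s}F\|_\infty\lesssim(s-t)^{-1/2}\|F\|_\infty,\qquad[\nabla^2H_{t,s}F]_\gamma\lesssim(s-t)^{-1-\gamma/2}\|F\|_\infty,$$
where $[\cdot]_\gamma$ is the Hölder seminorm in $x$.

**Lemma B.1.** Let $F$ be smooth with $|F|\le1$, and let $V_t=K_{t,u}F$. Put $\rho_t=1/(u-t)$, or $\rho_t=1$ if $F\equiv1$. Then $\|\nabla V_t\|_\infty\lesssim\rho_t^{1/2}$. On any cube of side $\delta$, the uniform distance from $V_t$ to the quadratics is $\lesssim\rho_t\delta^2$.

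*Proof.* Itô's formula along the driftless diffusion gives
$$V_t=H_{t,u}F+\int_t^uH_{t,s}(b\cdot\nabla V_s-\lambda V_s)\,ds,$$
which includes (2). By (F3),
$$\|\nabla V_t\|_\infty\lesssim\rho_t^{1/2}+\int_t^u(s-t)^{-1/2}\|\nabla V_s\|_\infty\,ds.$$
Iterating once and applying Gronwall's inequality proves the gradient bound.

Distance to the quadratics is a seminorm. By Taylor's theorem and (F3), its value at $H_{t,s}F'$ is at most a constant times
$$\|F'\|_\infty\min\{1,(\delta^2/(s-t))^{1+\gamma/2}\}.$$
Thus $H_{t,u}F$ contributes $\lesssim\delta^2/(u-t)$, and nothing if $F\equiv1$. The source in the integral is $\lesssim\rho_s^{1/2}$. On the first half of $[t,u]$, we have $\rho_s\le2\rho_t$, and the minimum integrates to $\lesssim\delta^2$. On the second half, the minimum is at most $2\delta^2/(u-t)$, and $\int\rho_s^{1/2}ds\lesssim(u-t)\rho_t^{1/2}$. ∎

*Proof of Proposition 2.1.* Replace $f,b,\lambda$ by
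$$f\{1+\tau(Q_0-\psi)\},\qquad b+\tau\omega\Sigma\nabla Q,\qquad\lambda(1-\tau\omega Q).$$
The perturbations are bounded, so for small $\tau$ they define a regular submodel. By Girsanov's theorem for diffusions and counting processes, its score is $\phi$. Applying Itô's formula to the unperturbed $Q$ under the perturbed law gives
$$\frac{d\psi}{d\tau}\Big|_{0}=\operatorname{Var}Q_0(X_0)+\iint q\,\omega\,(\nabla Q^\top\Sigma\nabla Q+\lambda Q^2)=\mathbb E\phi^2,$$
because $q\omega=p\omega^2$. The information bound of the submodel is therefore $\mathbb E\phi^2$, and the convolution theorem applies. ∎

## C Proof of the upper bounds and Theorem 3.2

Write $\nu_t(F)=n^{-1}\sum_iw_i(t)F(X_i(t))$. We use the filtration of the complete data, in which paths continue after censoring. Itô's formula, applied between rearrangements of the weights, gives the exact decomposition
$$\hat\psi-\psi=\frac1n\sum_i\{Q(0,X_i(0))-\psi\}+\frac1n\sum_i\int_0^1w_i(t-)\,dM_i(t)+\zeta(Q).\tag{5}$$
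The $M_i$ are orthogonal martingales, and $d\langle M_i\rangle\lesssim R_i\,dt$ by Lemma B.1. We argue in three steps, using lemmas stated afterwards.

**Step 1: the uncorrected estimator.** By Lemma C.2, the first two terms of (5) have norm $\lesssim n^{-1/2}$. By Lemma C.3, the third has norm $\lesssim Jh^2$. This proves the upper bound in Theorem 3.1(b), and those in (a) for $d\le3$.

**Step 2: the corrected estimator.** Let $d\ge4$, and let $n$ now denote the size of each half. For the estimator (3), the last term of (5) becomes
$$\mathrm{Rem}=\Big\{\zeta(Q)-\zeta(1)-\iint Zg\Big\}-\Big\{\hat G(Z)-\iint Zg\Big\}.$$
By (2), the first bracket is at most $c\varepsilon^2\|\zeta\|_{TV}$ in absolute value. For the second, apply Lemma C.6 conditionally on $Z$. Lemma C.5 then gives
$$\|\mathrm{Rem}\|_{\mathbb P}\lesssim J\varepsilon^2+n^{-1/2}\big(\mathbb E\|Z\|_2^2\big)^{1/2}+h^2\int_0^1\beta+(J-1)h^2\beta(1/J).\tag{6}$$
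Take $J=1$ and $h\asymp n^{-1/d}$. Since $\varepsilon^{2-d}/n^2=\varepsilon^4$, the second term is $\lesssim n^{-1/2}+\varepsilon^2$. Also $\int\beta\lesssim n^{-1/d}$. The total error is therefore
$$\lesssim n^{-1/2}+n^{-4/(d+2)}+n^{-3/d}\lesssim n^{-1/2}+n^{-3/d}.$$
In $\mathcal M_0$ we have instead $h^2\int\beta\lesssim n^{-2/d}\varepsilon\log n\lesssim\varepsilon^2$. This proves the remaining upper bounds.

**Step 3: efficiency.** Use the tuning of Theorem 3.2. By Lemma C.4 and the Itô isometry, replacing $w_i(t-)$ by $\omega_t(X_i(t))$ in (5) costs $o(n^{-1/2})$, uniformly. If $d\le3$, then $Jh^2=o(n^{-1/2})$, which proves the first claim.

If $d\in\{4,5\}$, then $\varepsilon^{2-d}/n=n^{(d-6)/(d+2)}$ tends to zero polynomially. Hence $\mathbb E\|Z\|_2^2\to0$, and $J\varepsilon^2=o(n^{-1/2})$. The last two terms of (6) are $\lesssim J^2n^{-4/(2d+1)-1/d}=o(n^{-1/2})$. Averaging the expansions for the two halves completes the proof. ∎

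Here are the lemmas. The first four hold uniformly over $\mathcal M$ in every dimension. For $t>0$, the quantities $a_{ji}(t)$ and $D_j(t)$ are computed from the risk set just before $t$, so they are predictable.

**Lemma C.1 (transfers).** We have $\sum_i|a_{ji}|\lesssim1$. The matrix $(|a_{ji}|)$, indexed by the risk set, has Euclidean operator norm $\lesssim1$. Every moment of $D_j(t)/h$ is bounded uniformly in $j,t,n$.

**Lemma C.2 (stability).**

(i) $\sup_t\mathbb E|w(t)|_n^4\lesssim1$.

(ii) If there is no refresh in $(t,u]$ and $w_i^\circ=w_i(t)\mathbf 1(T_i>u)$, then $\mathbb E|w(u)-w^\circ|_n^2\lesssim u-t$.

(iii) For deterministic $\chi\ge0$,
$$\Big\|\frac1n\sum_j\int_0^1|w_j(t-)|\,(D_j/h)^3\chi(t)\,dN_j^C(t)\Big\|_{\mathbb P}\lesssim\|\chi\|_1+n^{-3/8}\|\chi\|_2 .$$

Parts (i) and (ii) also hold for the weights immediately before a refresh.

**Lemma C.3 (balance).** We have $\|\zeta(Q)\|_{\mathbb P}\lesssim Jh^2$. For $t<u$ and measurable $|F|\le1$,
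$$\Big\|\nu_t(K_{t,u}F)-\int q_uF\Big\|_{\mathbb P}\lesssim\frac{n^{-1/2}+Jh^2}{u-t}.$$

**Lemma C.4 (convergence of the weights).** With the tuning of Theorem 3.2,
$$\int_0^1\mathbb E\,\frac1n\sum_i\{w_i(s)-R_i(s)\omega_s(X_i(s))\}^2\,ds\longrightarrow0 .$$

**Lemma C.5 (smoothed imbalance).** In $\mathcal M_c$ with $d\ge4$, we have $\mathbb E\|\zeta\|_{TV}^2\lesssim J^2$ and
$$\mathbb E\|Z\|_2^2\lesssim\{1+(J-1)^2\log n\}\{h^{12/(d+6)}+\varepsilon^{2-d}/n\}.$$
For every nonincreasing $\beta\ge0$,
$$\Big\|\int_0^1\beta(s)\|Z_s\|_1\,ds\Big\|_{\mathbb P}\lesssim h^2\int_0^1\beta+(J-1)h^2\beta(1/J).$$

**Lemma C.6 (the correction).** In $\mathcal M_c$, every bounded deterministic $z$ satisfies
$$\Big\|\hat G(z)-\iint zg\Big\|_{\mathbb P}\lesssim n^{-1/2}\|z\|_2+\int_0^1\beta(s)\|z_s\|_1\,ds,$$
where $\beta(s)=n^{-1/d}+\min(1,\varepsilon/s)$. In $\mathcal M_0$, the term $n^{-1/d}$ can be replaced by $n^{-2/d}\log n$.

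### C.1 Lemma Proofs

*Proof of Lemma C.1.* The basis $e_B$ is bounded, so $|a_{ji}|\lesssim1/n_B$ on a good cube. This gives the first claim. It also bounds $\sum_i|a_{ji}v_i|$ by a constant times the largest average of $|v|$ over the at-risk subjects in a dyadic cube containing $X_j$. Including $j$ itself changes the denominator by at most a factor of two. Doob's maximal inequality, applied to counting measure on the risk set, gives the operator bound.

For a fixed cube and time, $\mathbb E\Gamma_B\succeq(n-1)c_1|B|\,\mathrm{Id}$ and $\mathbb En_B\le nc_2|B|$. Bernstein's inequality, applied entrywise, yields
$$\mathbb P(B\text{ is not good})\lesssim e^{-cn|B|}.\tag{7}$$
Since $X_j$ is independent of the other subjects, $\mathbb P(D_j>\delta)\lesssim e^{-cn\delta^d}$ for dyadic $\delta\in[h,1]$. The moment bounds follow from $nh^d\ge1$. ∎

*Proof of Lemma C.2.* **Time zero.** Let $v^\delta$ be the vector of weights received through cubes of side $\delta$. Let $n_B$ count the treated subjects in $B$, and let $n_B'$ count all subjects there. Then
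$$\sum_i(v_i^\delta)^2\lesssim\sum_{B\text{ of side }\delta}S_B,\qquad S_B=\mathbf 1(B\text{ is used})\,(n_B')^2/n_B .$$
Given the baseline covariates, $n_B$ stochastically dominates $\mathrm{Bin}(n_B',1/L)$. Thus $\mathbb ES_B^2\lesssim\mathbb E(n_B')^2$, and $\|S_B\|_{\mathbb P}\lesssim nh^d$ when $\delta=h$.

A larger cube is used only if one of its children is not good. Then (7) and Cauchy–Schwarz give $\|S_B\|_{\mathbb P}\lesssim(n\delta^d)^2e^{-cn\delta^d}$. Summing over cubes and then over dyadic $\delta$ by Minkowski's inequality gives $\mathbb E|w(0)|_n^4\lesssim1$.

**Part (i).** Put $S=\sum_iw_i^2$. Events and refreshes cannot increase $S$. Censoring subject $j$ increases it by at most
$$\delta_j=2|w_j|\sum_i|a_{ji}w_i|+cw_j^2 .$$
Lemma C.1 gives $\sum_j\delta_j\lesssim S$. Hence the increase in $S^2$ is $\lesssim S\delta_j$. Each censoring intensity is at most $L$, so
$$\mathbb ES(t)^2\le\mathbb ES(0)^2+c\int_0^t\mathbb ES(s)^2\,ds .$$
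For fixed $n$ the weights are bounded, so Gronwall's inequality applies.

**Part (ii).** Put $S'(s)=\sum_i\{w_i(s)-w_i(t)\mathbf 1(T_i>s)\}^2$, so that $S'(t)=0$. Events cannot increase $S'$. By Lemma C.1, its possible increases at a censoring sum over $j$ to $\lesssim\sqrt{SS'}+S\lesssim S+S'$. Apply Gronwall's inequality again.

**Part (iii).** The compensator has norm $\lesssim\|\chi\|_1$, by Cauchy–Schwarz, part (i) and Lemma C.1. The martingale part has second moment at most
$$\frac Ln\int_0^1\chi^2\,\mathbb E\Big[|w|_n^2\max_j(D_j/h)^6\Big]dt\lesssim n^{-3/4}\|\chi\|_2^2 ,$$
because $\mathbb E\max_j(D_j/h)^{12}\le\{\sum_j\mathbb E(D_j/h)^{24}\}^{1/2}\lesssim n^{1/2}$. ∎

*Proof of Lemma C.3.* First let $F$ be smooth, with $V$ and $\rho$ as in Lemma B.1. A transfer preserves quadratics on its cube. Its contribution to $\zeta(V)$ at a time $s\le t$ is therefore $\lesssim\rho_t|w_j|D_j^2/n$. This also holds when no good cube exists, since then $D_j=2$. By Lemmas C.1 and C.2(iii), all transfers up to time $t$ together contribute $\lesssim\rho_th^2$ in norm.

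A refresh preserves quadratics on every cube of side $h$. It changes $w$ by a vector no longer than $w$, so it contributes $\lesssim\rho_th^2|w|_n$. Taking $F\equiv1$ and $t=u=1$ proves the first claim.

The decomposition (5) also holds for $\nu_t(V_t)-\int q_uF$, with $V$ in place of $Q$ and time stopped at $t$. Its first two terms have norm $\lesssim(\rho_t/n)^{1/2}$. This proves the second claim for smooth $F$. For measurable $F$, approximate in $L_1$ by smooth functions bounded by one, and use (F1). ∎

*Proof of Lemma C.4.* Put $v(s)=\int q_s^2/p_s$. The integrand in the lemma is uniformly bounded and equals
$$\mathbb E|w(s)|_n^2-2\,\mathbb E\nu_s(\omega_s)+v(s).\tag{8}$$
All $o(1)$ terms below are uniform in the law and in $k$. Set $t_0=0$ and $t_J=1$.

**The norm after a refresh.** Let $u=t_k$ and $t=t_{k-1}$, where $1\le k<J$. Let $e$ list an $L_2(dx)$-orthonormal basis of the piecewise quadratics on cubes of side $h$. Then $|e(x)|^2\lesssim h^{-d}$. Put
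$$\Gamma=\int p_u\,ee^\top,\qquad\hat\Gamma=\frac1n\sum_iR_i(u)(ee^\top)(X_i(u)).$$
Since $nh^d$ grows polynomially, Bernstein's inequality in each block shows that
$$\mathcal E=\Big\{\hat\Gamma\succeq(1-1/J)\Gamma,\quad\frac1n\sum_i(ee^\top)(X_i(u))\preceq c\,\mathrm{Id}\Big\}$$
has probability $1-o(1)$. On $\mathcal E$ we have $|w(u)|_n^2=m^\top\hat\Gamma^{-1}m$, where $m=\nu_{u-}(e)$.

Compare $m$ with $m^\circ=n^{-1}\sum_iw_i(t)\mathbf 1(T_i>u)e(X_i(u))$. Lemma C.2(ii) gives $\mathbb E[|m-m^\circ|^2;\mathcal E]\lesssim1/J$. Given the history at $t$, the summands of $m^\circ$ are independent. Their total conditional variance is $\lesssim|w(t)|_n^2/(nh^d)$. The conditional mean of $m^\circ$ is $\int e\hat q$, where $\hat q(y)=\nu_t\{K_{t,u}(\cdot,y)\}$.

Let $u'$ be the midpoint of $[t,u]$. Apply Lemma C.3 with terminal time $u'$ and terminal function $K_{u',u}(\cdot,y)\lesssim J^{d/2}$. This gives
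$$\mathbb E\|\hat q-q_u\|_2^2\lesssim J^{d+2}(n^{-1/2}+Jh^2)^2=o(1).$$
Hence $\mathbb E[|m-\bar m|^2;\mathcal E]=o(1)$ for $\bar m=\int eq_u$. Bessel's inequality in $L_2(p_u)$ gives $\bar m^\top\Gamma^{-1}\bar m\le v(u)$. Using $\Gamma\succeq c_1\mathrm{Id}$, and Lemma C.2(i) off $\mathcal E$, we obtain $\mathbb E|w(u)|_n^2\le v(u)+o(1)$. Lemma C.2(ii) extends this to
$$\mathbb E|w(s)|_n^2\le v(t_k)+o(1),\qquad t_k\le s<t_{k+1}.\tag{9}$$

**The cross term.** For $t_k+J^{-2}\le s<t_{k+1}$, Lemmas C.2(ii) and C.3 give
$$\mathbb E\nu_s(\omega_s)=\mathbb E\nu_{t_k}(K_{t_k,s}\omega_s)+o(1)=v(s)+o(1).\tag{10}$$

**Integration.** For $s<u$, we have $q_u=q_sK_{s,u}$ and $p_u\ge e^{-L(u-s)}p_sK_{s,u}$. Cauchy–Schwarz gives
$$(q_sK_{s,u})^2\le\{(q_s^2/p_s)K_{s,u}\}\,(p_sK_{s,u}).$$
Therefore $v(u)\le e^{L(u-s)}v(s)$, and $J^{-1}\sum_{k=1}^{J-1}v(t_k)\le e^{L/J}\int_0^1v$. The times omitted from (9) and (10) have measure $O(1/J)$. Integrating (8) now gives an upper bound of $o(1)$. ∎

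*Proof of Lemma C.5.* There are no transfers at time zero in $\mathcal M_c$. The total variation bound follows from Lemma C.2(i) and (iii).

Put $\vartheta_j=\sum_ia_{ji}\delta_{X_i}-\delta_{X_j}$. We have $\|\nabla^3H_rF\|_\infty\lesssim r^{-3/2}\|F\|_\infty$, so Taylor's theorem and duality give
$$\|H_r\vartheta_j\|_1\lesssim(D_j/h)^3\chi(r),\qquad\chi(r)=\min(1,h^3r^{-3/2}).$$
Here $\|\chi\|_1\lesssim h^2$ and $\|\chi\|_2\lesssim h$. By Lemma C.2(iii) and $h\ge n^{-1/4}$, the censoring part of $\|Z_s\|_1$ has $\|\cdot\|_{\mathbb P}$-norm $\lesssim h^2$ for every $s$. The measure $\xi$ produced by a refresh likewise satisfies $\|H_r\xi\|_1\lesssim|w|_n\chi(r)$. Refreshes occur at times at least $1/J$, so the claim involving $\beta$ follows.

For the $L_2$ bound, let $\xi$ be either a refresh measure or the compensator density $\xi_t=n^{-1}\sum_j\alpha_jw_j\vartheta_j$. In both cases, $\xi=n^{-1}\sum_iv_i\delta_{X_i}$ with $|v|_n\lesssim|w|_n$; in the second case this is Lemma C.1. We have two bounds:
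$$\|H_r\xi\|_2^2\lesssim r^{-d/2}\|H_{r/2}\xi\|_1^2,\qquad\|H_r\xi\|_2^2\le|v|_n^2\max_i\frac1n\sum_jH_{2r}(X_i-X_j).$$
The second is Schur's test. Given $X_i$, the terms with $j\ne i$ are independent and have bounded means, and all terms are $\lesssim r^{-d/2}$. By Bernstein's inequality and a union bound, the maximum has norm $\lesssim1+r^{-d/2}(\log n)/n$. With $r_1=h^{12/(d+6)}$, the two bounds combine to give
$$\mathbb E\|H_r\xi\|_2^2\lesssim\min\{1,(r_1/r)^{3+d/2}\}+r^{-d/2}(\log n)/n.\tag{11}$$

Now split $Z$ into three parts.

- The compensated censoring part of $Z_s$ has mean squared $L_2$ norm $\lesssim n^{-1}\int_{\varepsilon^2}^1r^{-d/2}dr\lesssim\varepsilon^{2-d}/n$. This uses the Itô isometry and $\|H_r\vartheta_j\|_2^2\lesssim r^{-d/2}$.
- The compensator is $\int_0^{s-\varepsilon^2}H_{s-t}\xi_t\,dt$. By (11) and Minkowski's inequality, its mean squared norm is
$$\lesssim r_1^2+\frac{\log n}n\Big(\int_{\varepsilon^2}^1r^{-d/4}dr\Big)^2\lesssim r_1+\varepsilon^{2-d}/n .$$
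- Integrating (11) shows that each of the $J-1$ refreshes contributes $\lesssim r_1+\varepsilon^{2-d}(\log n)/n$ in mean squared space-time norm.

The triangle inequality completes the proof. ∎

*Proof of Lemma C.6.* **Regularity of $p$.** For smooth $F$, Itô's formula gives
$$\int p_sF=\int p_0H_sF+\int_0^s\mathbb E\big[R(t)\{b\cdot\nabla H_{s-t}F-(\lambda+\alpha_t)H_{s-t}F\}(X_t)\big]dt .$$
Replace $F$ by $H_\delta F-F$. Use the Gaussian bounds $\|\nabla^j(H_{r+\delta}-H_r)\|_1\lesssim r^{-j/2}\min(1,\delta/r)$ for $j=0,1$. Duality gives
$$\|H_\delta p_s-p_s\|_\infty\lesssim\sqrt\delta+\min(1,\delta/s).\tag{12}$$
The stochastic error of the unclipped pilot has fourth moment $\lesssim(n\varepsilon^{d/2})^{-2}=\varepsilon^2$. Thus $\|(\hat p-p)^2(s,y)\|_{\mathbb P}\lesssim\min(1,\varepsilon/s)$.

Let a bar denote expectation given $\hat p$. Then $|\bar I_k|\lesssim1$, and $\bar{\mathbb E}I_k^2\lesssim1+(n_kh_k^d)^{-1}\lesssim1$. Moreover,
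$$p\bar I_k-1=-(1-p/\hat p)^2-p\,(H_{h_k^2}p-p)/\hat p^2 .$$
Consequently,
$$\|(p\bar I_k-1)(s,y)\|_{\mathbb P}\lesssim\beta_k(s):=h_k+\min\{1,(\varepsilon+h_k^2)/s\}.\tag{13}$$
Each $\beta_k$ is nonincreasing. For $k<k_*$, we have $n_k\le3n_{k+1}$ and $\beta_{k+1}\le9\beta_k$. Also $\beta_{k_*}\ge1/4$.

**Quantities to be controlled.** Let $\varpi(t)=e^{\theta(1-t)}$, with $\theta\ge1$ to be chosen. Until $\theta$ and $m_0$ are fixed, constants do not depend on them. Define
$$\mu_k=\sup_{t,x}\frac{(\bar{\mathbb E}|U^k(t,x)|^2)^{1/2}}{\varpi(t)},\qquad\sigma_k=\sup_{t,\ \|F\|_2\le1}\frac{\big(\bar{\mathbb E}|\int F\cdot(U_t^k-\bar U_t^k)|^2\big)^{1/2}}{\varpi(t)},$$
$$B_k=\sup_{t,x}\frac{\|(\bar U^k-U)(t,x)\|_{\mathbb P}}{\varpi(t)\beta_k(t)} .$$
Write $\hat G_k(z)-\bar{\mathbb E}\hat G_k(z)=\Delta_1+\Delta_2+\Delta_3$, where
$$\Delta_1=\hat G_k(z)-\iint zpI_k\,\eta\cdot U^{k+1},\qquad\Delta_2=\iint zp(I_k-\bar I_k)\,\eta\cdot U^{k+1},$$
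$$\Delta_3=\iint zp\bar I_k\,\eta\cdot(U^{k+1}-\bar U^{k+1}).$$

Given the other folds, $\Delta_1$ is a centered average over the second fold of level $k$. Each summand has second moment $\lesssim\|zI_kU^{k+1}\|_2^2$.

Similarly, $\Delta_2$ is a centered average over the first fold. Its summands are $\int R_i(s)(H_{h_k^2}F_s)(X_i(s))\,ds$ with $F=-zp\,\eta\cdot U^{k+1}/\hat p^2$, and they have second moment $\lesssim\|F\|_2^2$.

The fields $I_k$ and $U^{k+1}$ are independent given $\hat p$. Hence
$$\bar{\mathbb E}(\Delta_1^2+\Delta_2^2)\lesssim\frac{\mu_{k+1}^2}{n_k}\|\varpi z\|_2^2,\qquad(\bar{\mathbb E}\Delta_3^2)^{1/2}\lesssim\sigma_{k+1}\int_0^1\varpi(s)\|z_s\|_2\,ds.\tag{14}$$
We will also use
$$\|\mathbf H_r\|_1\lesssim r^{-1/2},\qquad\|\mathbf H_r\|_2^2\lesssim r^{-1-d/2},\qquad\int_t^1(s-t)^{-1/2}\varpi(s)\,ds\lesssim\theta^{-1/2}\varpi(t).$$

**Second moments.** For the test function $z$ defining $U^k(t,x)$, we have $\|\varpi z\|_2^2\lesssim\varpi(t)^2h_k^{-d}$. Bound $\Delta_1$ by (14), and bound $\iint zpI_k\eta\cdot U^{k+1}$ by Minkowski's inequality. Since $n_kh_k^d=m_0$,
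$$\mu_k\le1+c(m_0^{-1/2}+\theta^{-1/2})\mu_{k+1}.\tag{15}$$

**Variances of averages.** By stochastic Fubini, the random part of $\int F\cdot U_t^k$ is $\hat G_k(z)$, where
$$z_s(y)=\mathbf 1(s\ge t+h_k^2)\int F(x)\cdot\mathbf H_{s-t}(x-y)\,dx .$$
If $\|F\|_2\le1$, then $\|z_s\|_2\lesssim(s-t)^{-1/2}$. Also $\|z\|_2\lesssim1$ by Parseval's identity, because $\int_0^1(1+|l|^2)e^{-cr|l|^2}dr\lesssim1$ for every frequency $l$. Thus (14) gives
$$\sigma_k\le cn_k^{-1/2}\mu_{k+1}+c\theta^{-1/2}\sigma_{k+1}.\tag{16}$$

**Bias.** Independence of the folds gives
$$\bar{\mathbb E}\hat G_k(z)-\iint zg=\iint z\big\{(p\bar I_k-1)g+p\bar I_k\,\eta\cdot(\bar U^{k+1}-U)\big\}.\tag{17}$$
The part of (4) with $s<t+h_k^2$ is $\lesssim h_k$. By (13), (17) and the monotonicity of $\beta_k$,
$$B_k\le c+c\theta^{-1/2}B_{k+1}\quad(k<k_*),\qquad B_{k_*}\le c.\tag{18}$$

**Conclusion.** Choose $m_0$ and $\theta$ so that the coefficients of $\mu_{k+1}$ in (15), $\sigma_{k+1}$ in (16) and $B_{k+1}$ in (18) are at most $1/4$. Since $\mu_{k_*+1}=\sigma_{k_*+1}=0$, backward induction gives
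$$\mu_k\le2,\qquad\sigma_k\lesssim n_k^{-1/2},\qquad B_k\lesssim1 .$$
Apply (14) and (17) with $k=0$, and note that $\beta_0,\beta_1\lesssim\beta$. This proves the lemma for $\mathcal M_c$.

In $\mathcal M_0$, the gradient term is absent from the equation for $p$. So $\sqrt\delta$ in (12) becomes $\delta\log(e/\delta)$. The truncation error in (4) becomes $O(h_k^2)$, since only the first coordinate is used. The same induction then applies with the leading $h_k$ in $\beta_k$ replaced by $h_k^2\log(e/h_k)$. ∎

## D Proof of the lower bounds

Take $f=1$, $b=0$ and $\Sigma=\mathrm{Id}$. The bound $n^{-1/2}$ follows by comparing the constant hazards $1$ and $1+n^{-1/2}$, with $\pi=1$ and $\alpha=0$.

For the other bounds we use the two-prior method (Tsybakov, 2009, Section 2.7.4). Suppose two mixtures of laws of the sample are within total variation distance $1/5$. Suppose also that, with probability at least $9/10$ each, the two priors place $\psi$ on opposite sides of an interval. Then the minimax risk is at least a constant times the length of that interval.

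In both constructions, $\lambda\in[1/2,3/2]$ and $\alpha_t=2-\lambda(t,X_t)$. The exit time $T\wedge C$ is then exponential with rate two and independent of $(X,A)$. Reveal all paths and exit times; their law does not depend on the parameters. The remaining data are the treatments and, for treated subjects who exit by time one, the type of exit. An exit at $(t,x)$ is an event with probability $\lambda(t,x)/2$. Finally,
$$\psi=e^{-1}\,\mathbb Ee^{-Y},\qquad Y=\int_0^1\{\lambda(t,X_t)-1\}\,dt.\tag{19}$$

### D.1 Censoring alone

Let $\pi\equiv1$ and $k=\lceil(10n^2)^{1/(d+2)}\rceil$. Partition $[0,1]\times\mathbb T^d$ into $K=k^{d+2}$ cells of duration $k^{-2}$ and side $k^{-1}$. The first prior is the point mass at $\lambda\equiv1$. The second sets $\lambda=1+s_B/2$ on cell $B$, with independent uniform signs $s_B$.

**The mixtures are close.** Each cell receives a given subject's exit with probability at most $2/K$. So the probability that two exits share a cell is at most $n^2/K\le1/10$. Otherwise, the exit types are independent fair coins under both mixtures. Their total variation distance is therefore at most $1/10$.

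Under the second prior, $\|\lambda-1\|_2=\|\alpha-1\|_2=1/2$. This proves the claim in Section 3.3 that neither hazard is uniformly estimable.

**The parameters are separated.** It suffices to treat $d\ge3$. Let $\tau_B$ be the time a path spends in cell $B$. Then $Y=\frac12\sum_Bs_B\tau_B$ and $|Y|\le1/2$. By (19),
$$e\psi-1\ge-\mathbb EY+\tfrac14\mathbb EY^2,$$
where the expectations are over the path, with the signs fixed. Since $\mathbb E\tau_B=1/K$, we have $\mathbb EY=O_p(K^{-1/2})=o_p(k^{-2})$ under the prior.

Write $\mathbb EY^2=s^\top\Omega s$, where $\Omega_{BB'}=\mathbb E\tau_B\tau_{B'}/4$. By Brownian scaling, in each of the $k^2$ time intervals the path stays in a single cube with probability at least $c$. Thus $\operatorname{tr}\Omega\gtrsim k^{-2}$. The entries of $\Omega$ are nonnegative and its rows sum to $1/(4K)$, so $\|\Omega\|_{op}\le1/(4K)$.

The quadratic form $s^\top\Omega s$ therefore has mean $\operatorname{tr}\Omega$ and variance at most $2\|\Omega\|_{op}\operatorname{tr}\Omega=o\{(\operatorname{tr}\Omega)^2\}$. With prior probability tending to one,
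$$\psi-e^{-1}\gtrsim k^{-2}\asymp n^{-4/(d+2)} .$$
All these laws belong to $\mathcal M_0$. This proves the lower bounds in Theorem 3.1(a). ∎

### D.2 Censoring and confounding

Put $m=\lceil\sqrt{\log n}\rceil$, $k=\lceil n^{(1+1/m)/d}\rceil$ and $\delta=(k\log n)^{-2}$. Partition $\mathbb T^d$ into $K=k^d$ cubes. Let $B^\circ$ be the cube concentric with $B$ and of half its side. On $B$, set
$$\pi(x)=\pi_B,\qquad\lambda(t,x)=1+\tfrac12s_B\,\mathbf 1(t\le\delta,\ x\in B^\circ),\qquad s_B\in\{-1,1\}.$$

**The priors.** Take nodes $x_l=1/4+l/(2m)$ for $0\le l\le m$. Let $\ell_l$ be the Lagrange coefficients for evaluation at zero, so that $\sum_l\ell_lF(x_l)=F(0)$ for every polynomial $F$ of degree at most $m$. Their explicit formula gives
$$\Delta^{-1}:=\sum_l|\ell_l|\le\sum_l\frac{(3m/2)^m}{l!\,(m-l)!}=\frac{(3m)^m}{m!}\le9^m .$$
Under prior $\pm$, draw independently for each cube
$$(\pi_B,s_B)=(x_l,\ \pm\operatorname{sign}\ell_l)\quad\text{with probability }\Delta|\ell_l| .$$
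The prior mean of $s_B$ is then $\pm\Delta$.

**The mixtures are close.** The probability that some cube contains more than $m$ starting points is at most $n^{m+1}K^{-m}/(m+1)!\le1/(m+1)!$. The probability that some coordinate of some path moves by $1/(4k)$ before time $\delta$ is at most $4dn\,e^{-(\log n)^2/32}$. Both tend to zero.

Outside these two events, a subject starting in $B$ contributes a likelihood factor depending only on $(\pi_B,s_B)$. This factor is either $1-\pi_B$, or $\pi_B$ times an affine function of $s_B$. Since $s_B^2=1$, the product over the subjects starting in $B$ has the form
$$F_0(\pi_B)+s_BF_1(\pi_B),\qquad\deg F_1\le m,\quad F_1(0)=0 .$$
The first term has the same mean under both priors. The second has mean $\pm\Delta F_1(0)=0$. The mixtures therefore agree outside an event of vanishing probability.

**The parameters are separated.** Let $\bar s$ be the average of the signs. In (19), $|Y|\le\delta/2$ and $\mathbb EY=2^{-d-1}\delta\bar s$. Hence
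$$e\psi=1-2^{-d-1}\delta\bar s+O(\delta^2),\qquad\bar s=\pm\Delta+O_p(K^{-1/2}).$$
Since $\Delta\ge9^{-m}$, we have $\delta+K^{-1/2}=o(\Delta)$. With probability tending to one, the two priors thus separate $\psi$ by at least
$$c\,\delta\Delta\ge n^{-2/d}e^{-c'\sqrt{\log n}} .$$
This completes the proof of Theorem 3.1. ∎
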